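# STICK-BREAKING MEANS, BLACKWELL–MACQUEEN SUMS AND THE LIMITS OF THE BETA-GAMMA CALCULUS

Claude

*Autonomous unpublished manuscript*

The Beta-Gamma identities of James (2005) exhibit a Dirichlet mean of total mass $\theta$ as the solution in law of certain equations $M=(1-V)M+VW$. This paper determines how far they can be run backwards, for real variables with a finite logarithmic moment. We show that if $V$ is a Beta$(1,\theta)$ variable times an independent factor in $(0,1]$, then the solution is a Dirichlet mean of total mass $\theta$ for every $W$. Hence the Cifarelli–Regazzini identity holds, with a modified base measure, for a nonparametric family of stick-breaking priors. When $\theta>1$, this conclusion forces $V$ to be a scale mixture of Beta$(1,\theta-1)$, and for Beta$(a,b)$ sticks it holds exactly when $a\le1$ and $\theta\le b$. We then treat James's problem of prescribing the law of an exponentially weighted sum of $n$ Blackwell–MacQueen draws. The Gamma law of shape $c$ can be prescribed if and only if $c\le n$. For $n=2$, the laws that can be prescribed for every $\theta$ are exactly those produced by i.i.d. draws. A counterexample shows that, for each $n\ge3$ and $\theta\ge1/4$, some of the laws produced by i.i.d. draws cannot be prescribed.

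**1. Introduction.** Let $P$ be a Dirichlet process with shape $\theta H$, where $\theta>0$. The law of a functional $P(g)$ depends on $H$ only through the law of $g$, so we work on the real line with $M_\theta(H)=\int y\,P(dy)$. This mean exists when $H$ belongs to the class $\mathcal H$ of probability measures with $\int\log(1+|y|)H(dy)<\infty$. Write $\mathcal M_\theta$ for the set of laws of $M_\theta(H)$, $H\in\mathcal H$. The identity of Cifarelli and Regazzini (1990) reads

$$f_H(w):=E[(w-M_\theta(H))^{-\theta}]=e^{-\theta\int\log(w-y)H(dy)},\qquad \operatorname{Im}w>0. \tag{1}$$

Let $T_a$ denote a Gamma variable with shape $a$ and scale 1, and $U_{a,b}$ a Beta$(a,b)$ variable. Different symbols on one side of an identity in law denote independent variables. In this notation, (1) says that $T_\theta M_\theta(H)$ is a linear functional of the Gamma process with shape $\theta H$.

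Let $Y_1,\dots,Y_n$ be a Blackwell–MacQueen sample with parameter $\theta H$, that is, a conditionally i.i.d. sample from $P$. With independent standard exponential variables $E_i$, put

$$S_n(\theta,H)=\sum_{i=1}^nE_iY_i .$$

This is the sum $\sum_jG_{j,n}g(Y_j^*)$ of James (2005). His Theorem 2.2 and its proof give

$$T_{\theta+n}M_\theta(H)\overset d=T_\theta M_\theta(H)+S_n(\theta,H). \tag{2}$$

He proposes to control the law of the mean by choosing $H$ so that $S_n$ has a prescribed law. His paper ends by asking how to make $S_2$ exponential. It leaves open which laws can be prescribed at all.

This problem leads to stick-breaking priors. For i.i.d. copies $V_k$ of a variable $V\in(0,1]$ and independent i.i.d. atoms $W_k$ with law $F\in\mathcal H$, set

$$M(V,F)=\sum_{k\ge1}W_kV_k\prod_{j<k}(1-V_j).$$

The series converges absolutely, and its law is the only solution of

$$M\overset d=(1-V)M+VW \tag{3}$$

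[see Vervaat (1979)]. By Sethuraman (1994), $M(U_{1,\theta},F)\overset d=M_\theta(F)$. As Proposition 2.3 will show, prescribing $S_n$ amounts to deciding whether a stick-breaking mean with sticks $U_{n,\theta}$ has its law in $\mathcal M_\theta$. So the general question is: when is the solution of (3) a Dirichlet mean? We say that $V$ has *property* $\mathrm{CR}(\theta)$ if $\mathcal L(M(V,F))\in\mathcal M_\theta$ for every $F\in\mathcal H$.

Priors with Beta$(a,b)$ sticks were studied by Hjort (2000) and Ishwaran and Zarepour (2000). Hjort and Ongaro (2005) use equations such as (3) to analyze random means, and Hitczenko and Letac (2014) establish the direct implication from Dirichlet laws to (3) with $V=U_{n,\theta}$. In the converse direction, the closest result we know is that of James, Lijoi and Prünster (2008), who identify two-parameter Poisson–Dirichlet means with Dirichlet means. That family has an explicit transform, which is unavailable for general sticks. Recently Mergny (2026) proved that $\mathcal M_\theta$ is closed under independent sums, and under independent products of nonnegative variables. The two terms in (3) are dependent, so his theorem does not directly apply. Finally, Nakano, Trinh and Trinh (2025) show that Beta laws with both parameters greater than $\theta$ lie in $\mathcal M_\theta$. Combined with Proposition 2.4 of James (2005), this already shows that $S_n$ can be made Gamma with the one shape $n/2$.

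1.1. *Preliminaries and outline.* Theorem 2.1 establishes $\mathrm{CR}(\theta)$ for all scale mixtures of $U_{1,\theta}$ by factors in $(0,1]$, and constructs the new base measure when $F$ has compact support. Theorem 2.2 gives the obstructions. Theorems 2.3 and 2.4 concern $S_n$.

Write $C_Q(w)=\int(w-y)^{-1}Q(dy)$. We use the following known facts.

(a) The map $H\mapsto\mathcal L(M_\theta(H))$ is injective on $\mathcal H$, and the supports of $H$ and $M_\theta(H)$ have the same closed convex hull [Lijoi and Regazzini (2004)].

(b) The set $\mathcal M_\theta$ is closed under weak convergence to probability laws [Mergny (2026), Lemma 3.3].

(c) Suppose that $C$ is analytic with $\operatorname{Im}C<0$ on the upper half-plane, and that $iyC(iy)\to1$ as $y\to\infty$. Then $C=C_Q$ for a probability measure $Q$. This measure does not charge any open interval across which $C$ continues analytically with real values. (These are the theorems of Nevanlinna and Stieltjes.)

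The two-point case of (1) is

$$E[((1-U_{a,b})\alpha+U_{a,b}\beta)^{-a-b}]=\alpha^{-b}\beta^{-a},\qquad\alpha,\beta>0. \tag{4}$$

If $H$ is carried by a compact interval $I$, then (1) also holds for real $w>\max I$. The moments $h_k$ of $H$ and $m_k$ of $M_\theta(H)$ then satisfy, for small $u$,

$$\sum_{k\ge0}\frac{(\theta)_k}{k!}m_ku^k=\exp\Big(\theta\sum_{k\ge1}\frac{h_k}{k}u^k\Big), \tag{5}$$

where $(x)_k=x(x+1)\cdots(x+k-1)$.

**2. Stick-breaking means, Blackwell–MacQueen sums and the limits of the Beta-Gamma calculus.** We begin with two supporting results. The first computes the effect of one step of (3) on a Dirichlet mean.

PROPOSITION 2.1. *Let $H$ and the law of $W$ be carried by a compact interval $I$. Let $P$ be a Dirichlet process with shape $\theta H$, and let $0<Z\le1$, with $P,Z,W$ independent. Then there is a probability measure $\Psi H$ on $I$ such that*

$$C_{\Psi H}(w)=E\left[\frac1{Z(w-W)+(1-Z)/C_P(w)}\right],\qquad w\notin I. \tag{6}$$

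*Moreover, if $M=M_\theta(H)$, $V=U_{1,\theta}Z$ and $M'=(1-V)M+VW$, then*

$$E[(w-M')^{-\theta-1}]=f_H(w)\,C_{\Psi H}(w),\qquad w>\max I. \tag{7}$$

PROOF. Fix $P,Z,W$. The denominator in (6) is analytic off $I$ and has positive imaginary part on the upper half-plane. It is real and nonzero on $\mathbb R\setminus I$, and asymptotic to $w$ at infinity. By (c), its reciprocal is the Cauchy transform of a probability measure on $I$. Averaging these measures gives $\Psi H$.

Now fix $w>\max I$ and write $B=U_{1,\theta}$. Since

$$w-M'=(1-B)(w-M)+B[Z(w-W)+(1-Z)(w-M)],$$

integrating out $B$ by (4) gives

$$E[(w-M')^{-\theta-1}]=E\left[\frac{(w-M)^{-\theta}}{Z(w-W)+(1-Z)(w-M)}\right]. \tag{8}$$

For $t\ge0$, apply the Cifarelli–Regazzini identity to the functional $C_P(w)$. This yields

$$E\left[(w-M)^{-\theta}\Big(1+\frac t{w-M}\Big)^{-\theta}\right]=f_H(w+t)=f_H(w)\,E[(1+tC_P(w))^{-\theta}].$$

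Expand in powers of $t$. Under the change of measure with density $(w-M)^{-\theta}/f_H(w)$, the bounded variable $1/(w-M)$ has the same moments as $C_P(w)$, and hence the same law. Substituting in (8) proves (7). $\square$

The change of measure is the familiar tilting of a Gamma process [see Lo and Weng (1989) and James (2010)]. What matters here is that it turns the right-hand side of (8) into $f_H$ times the transform of a *positive* measure.

The next result is the source of all our counterexamples.

PROPOSITION 2.2. *Along a sequence $\varepsilon\downarrow0$, let $X_\varepsilon$ take values in $[0,1]$ and have laws in $\mathcal M_\theta$. Suppose that $E[X_\varepsilon^k]/\varepsilon\to u_k<\infty$ for each $k\ge1$. Then there is a finite positive measure $\lambda$ on $[0,1]$ with*

$$\ell_k:=\frac{(\theta+1)_{k-1}}{(k-1)!}\,u_k=\int x^{k-1}\lambda(dx),\qquad k\ge1. \tag{9}$$

*In particular, $(\ell_k)$ is nonincreasing.*

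PROOF. By (a), the base measure $H_\varepsilon$ of $X_\varepsilon$ is carried by $[0,1]$. Taking logarithms in (5) shows that its $k$th moment is $\varepsilon\ell_k+o(\varepsilon)$. The measures $xH_\varepsilon(dx)/\varepsilon$ therefore have bounded mass, and any weak limit point satisfies (9). $\square$

We can now state the main result.

THEOREM 2.1. *Let $\theta>0$, and suppose that $V\overset d=U_{1,\theta}Z$ with $0<Z\le1$.*

(i) *For every $F\in\mathcal H$ there is a unique $H\in\mathcal H$ such that $M(V,F)\overset d=M_\theta(H)$. Equivalently,*

$$E[(w-M(V,F))^{-\theta}]=e^{-\theta\int\log(w-y)H(dy)},\qquad\operatorname{Im}w>0.$$

(ii) *If $F$ is carried by a compact interval $I$, then $H$ is the unique fixed point of the map $\Psi$ in (6), with $W\sim F$. It is the weak limit of $\Psi^jH_0$ for every probability measure $H_0$ on $I$.*

PROOF. First let $F$ be carried by $I$. For a probability measure $H$ on $I$, let $h_k,h_k',m_k,m_k'$ be the moments of $H,\Psi H,M,M'$ in Proposition 2.1. Expanding (7) in powers of $1/w$ gives

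$$h_k'=\frac{(\theta+1)_km_k'-(\theta)_km_k}{k!}-\sum_{j=1}^{k-1}\frac{(\theta)_j}{j!}m_jh'_{k-j}.$$

Here $m_k'$ equals $E[(1-V)^k]m_k$ plus a fixed linear combination of $m_0,\dots,m_{k-1}$. By (5), $m_k$ equals $\theta(k-1)!\,h_k/(\theta)_k$ plus a polynomial in $h_1,\dots,h_{k-1}$. Induction on $k$ therefore gives polynomials $\pi_k$, not depending on $H$, such that

$$h_k'=\rho_kh_k+\pi_k(h_1,\dots,h_{k-1}),\qquad\rho_k=\frac{(\theta+k)E[(1-V)^k]-\theta}{k}. \tag{10}$$

Since $0<V\le U_{1,\theta}$, we have $\theta/(\theta+k)\le E[(1-V)^k]<1$. Hence $0\le\rho_k<1$.

By another induction on $k$, each moment of $\Psi^jH_0$ converges as $j\to\infty$, to a limit not depending on $H_0$. Since $I$ is compact, $\Psi^jH_0$ converges weakly to some $H$. Passing to the limit in (10) shows that $\Psi H=H$, and there can be no other fixed point.

For this $H$, (7) and the derivative of (1) give

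$$E[(w-M')^{-\theta-1}]=f_H(w)C_H(w)=-f_H'(w)/\theta=E[(w-M)^{-\theta-1}].$$

Thus the bounded variables $M$ and $M'$ have the same moments. So $M_\theta(H)$ solves (3) and has the law of $M(V,F)$.

For general $F\in\mathcal H$, clip the atoms $W_k$ to $[-r,r]$. As $r\to\infty$, the resulting means converge almost surely to $M(V,F)$ by dominated convergence. Existence follows from (b), and uniqueness from (a). $\square$

REMARK 2.1. When $Z=1$, (6) gives $\Psi H=F$, and we recover Sethuraman's case. When $\theta=1$, the hypothesis says precisely that $V$ has a nonincreasing density. In all cases $T_\theta M(V,F)$ is a Gamma process functional, and so is infinitely divisible. The theorem concerns one real functional at a time, and does not assert a representation of the whole random measure.

REMARK 2.2. For $\theta'>\theta$ we have $U_{1,\theta'}\overset d=U_{1,\theta}U_{1+\theta,\theta'-\theta}$. So the theorem contains the inclusion

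$$\mathcal M_{\theta'}\subset\mathcal M_\theta. \tag{11}$$

We do not claim this special case as new. For compact supports it corresponds, through the dictionary in Mergny (2026), to the classical inclusions between classes of prestarlike functions [see Ruscheweyh (1982)]. Compare also the projections of Benaych-Georges, Cuenca and Gorin (2022).

The theorem extends to the regenerative, or neutral to the right, models of Gnedin and Pitman (2005) and James (2006). Let $\nu\ne0$ be a measure on $(0,1)$ with $\int v\,\nu(dv)<\infty$. Let $(t_i,V_i,W_i)$ be the points of a Poisson process with intensity $dt\,\nu(dv)F(dy)$, $t>0$. The weights $p_i=V_i\prod_{t_j<t_i}(1-V_j)$ sum to one. A finite $\nu$ gives i.i.d. sticks with law proportional to $\nu$.

COROLLARY 2.1. *Suppose that $\nu=\int\mathcal L(zU_{1,\theta})\,\zeta(dz)$ for a positive measure $\zeta$ on $(0,1]$. If $\sum_ip_i|W_i|<\infty$ almost surely, then the law of $\sum_ip_iW_i$ belongs to $\mathcal M_\theta$. The condition on $\nu$ holds for*

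$$\nu(dv)=v^{a-1}(1-v)^{b-1}\,dv,\qquad-1<a\le1,\quad b\ge\theta. \tag{12}$$

PROOF. Note that $\int z\,\zeta(dz)=(\theta+1)\int v\,\nu(dv)<\infty$. Mark each point with its value of $z$, and keep only the points with $z>\delta$. For small $\delta$ they arrive at a finite positive rate, and define a prior covered by Theorem 2.1. As $\delta\downarrow0$, its weights converge termwise to $(p_i)$, and hence in $\ell^1$ by Scheffé's lemma. Fact (b) gives the result for bounded atoms, and clipping gives it in general.

For (12), put $t=v/(1-v)$. Then

$$v^{a-1}(1-v)^{b-\theta}=(1+1/t)^{1-a}(1+t)^{\theta-b}.$$

This is completely monotone in $t$, because $\log(1+1/t)$ and $(1+t)^{\theta-b}$ are. Hence it is a positive mixture of the functions $e^{-st}$, $s\ge0$. Since $e^{-st}=E[(1-st/T_\theta)_+^{\theta-1}]$, it is also a positive mixture of the functions $(1-\kappa t)_+^{\theta-1}$, $\kappa\ge0$. Multiplication by $(1-v)^{\theta-1}$ turns each of these into $(1-(1+\kappa)v)_+^{\theta-1}$, which is proportional to the density of $U_{1,\theta}/(1+\kappa)$. $\square$

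The case $a=0$ is the homogeneous Beta process. The two-parameter Poisson–Dirichlet model with $0<\alpha<1$ and $\theta>0$ has $\nu([v,1))=v^{-\alpha}(1-v)^\theta$, a positive combination of two measures of the form (12). The corollary thus also recovers the fact that its means are Dirichlet means.

We next show that Theorem 2.1 leaves little room for improvement.

THEOREM 2.2. (i) *If $\theta>1$ and $V$ has property $\mathrm{CR}(\theta)$, then $V\overset d=U_{1,\theta-1}Z$ for some $0<Z\le1$.*

(ii) *Let $V=U_{a,b}$, and assume at least one of $\theta>1$, $\theta\ge b$, $a\le1$. Then $V$ has property $\mathrm{CR}(\theta)$ if and only if $a\le1$ and $\theta\le b$.*

*Whenever these necessary conditions fail, $F=\mathrm{Bernoulli}(\varepsilon)$ is a counterexample for all sufficiently small $\varepsilon$.*

PROOF. Sufficiency in (ii) follows from Theorem 2.1 and the representation of (12) just proved.

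For necessity, suppose that $X_\varepsilon=M(V,\mathrm{Bernoulli}(\varepsilon))$ has its law in $\mathcal M_\theta$ along a sequence $\varepsilon\downarrow0$. Its moments satisfy $m_k\le m_1=\varepsilon$ for $k\ge1$. Taking $k$th moments in (3) gives

$$m_k=E[(1-V)^k]m_k+\varepsilon E[V^k]+O(\varepsilon^2).$$

Proposition 2.2 therefore applies, with

$$\ell_k=\frac{(\theta+1)_{k-1}}{(k-1)!}\,\frac{E[V^k]}{1-E[(1-V)^k]}. \tag{13}$$

Now $1-E[(1-V)^k]=k\int_0^1x^{k-1}\mathbb P(1-V<x)\,dx$, and a product of moment sequences on $[0,1]$ is again one. So there is a finite positive measure $\kappa$ on $[0,1]$ with

$$E[V^k]=\frac{k!}{(\theta)_k}\int x^{k-1}\kappa(dx),\qquad k\ge1.$$

If $\theta>1$, then $k!/(\theta)_k=E[U^k]$ for $U=U_{1,\theta-1}$. Hence $E[V\psi(V)]=\int E[U\psi(Ux)]\kappa(dx)$ for polynomials $\psi$, and therefore for all nonnegative measurable $\psi$. The choice $\psi=1_{\{0\}}$ shows that $\kappa(\{0\})=0$. The choice $\psi(v)=\varphi(v)/v$ then proves (i), with $Z$ having law $\kappa(dx)/x$.

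Now let $V=U_{a,b}$. By (13), $\ell_k$ is of order $k^{\theta-b}$, so $\theta\le b$. It remains to exclude $a>1$ when $\theta>1$ or $\theta=b$.

If $\theta>1$, then (i) gives $\mathbb P(V\le x)\ge\mathbb P(U\le x)\sim(\theta-1)x$ as $x\downarrow0$. This forces $a\le1$.

If $\theta=b$, put $\gamma(x)=\Gamma(x+a)/\Gamma(x)$. Then (13) becomes

$$\ell_k=\frac{\gamma(b)}{b\,\Gamma(a)}\cdot\frac{\gamma(k)}{\gamma(k+b)-\gamma(b)}.$$

The last fraction tends to 1. For $a>1$ it is eventually less than 1, because $\gamma(k+b)-\gamma(k)\sim abk^{a-1}\to\infty$. This is impossible for a nonincreasing sequence. $\square$

For Beta$(a,b)$ sticks with $b>1$ there is thus an abrupt transition at $a=1$. When $a\le1$, the identity holds for all $F$ at every order up to $b$. When $a>1$, it fails for some $F$ at every order above 1.

2.1. *Prescribing the law of a Blackwell–MacQueen sum.* We return to the problem posed by James. The link with the preceding results is the following.

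PROPOSITION 2.3. *Let $W$ have law $F\in\mathcal H$, and let $H\in\mathcal H$. Then $S_n(\theta,H)\overset d=T_nW$ if and only if $M_\theta(H)\overset d=M(U_{n,\theta},F)$. At most one $H$ has this property.*

PROOF. Write $M=M_\theta(H)$. The characteristic function of $T_\theta M$ has no zeros, since this variable is infinitely divisible. By (2), the first condition is therefore equivalent to

$$T_{\theta+n}M\overset d=T_\theta M+T_nW\overset d=T_{\theta+n}[(1-U_{n,\theta})M+U_{n,\theta}W]. \tag{14}$$

The factor $T_{\theta+n}$ can be cancelled. Indeed, one takes Mellin transforms on each half-line and notes that $\Gamma(\theta+n+it)\ne0$. What remains is (3) with $V=U_{n,\theta}$. Uniqueness follows from (a). $\square$

THEOREM 2.3. *Let $\theta>0$ and $n\ge1$. If $\mathcal L(W)\in\mathcal M_n\cap\mathcal H$, there is a unique $H\in\mathcal H$ with $S_n(\theta,H)\overset d=T_nW$. For $c>0$, the equation $S_n(\theta,H)\overset d=T_c$ has a solution if and only if $c\le n$.*

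PROOF. Write $W\overset d=M_n(F_0)$ and $V=U_{n,\theta}$. Define $X_0=0$ and $X_{j+1}\overset d=(1-V)X_j+VW$. If $X_j\overset d=M_\theta(H_j)$, then adding two independent Gamma processes shows that

$$X_{j+1}\overset d=M_{\theta+n}\Big(\frac{\theta H_j+nF_0}{\theta+n}\Big).$$

By (11), this law is again in $\mathcal M_\theta$. Since $X_j$ converges in law to $M(V,\mathcal L(W))$, the first assertion follows from (b) and Proposition 2.3.

For $c\le n$, take $W=M_n(\mathrm{Bernoulli}(c/n))$, so that $T_nW\overset d=T_c$. Conversely, $S_n=T_nW'$, where $T_n=\sum_iE_i$ is independent of $W'=\sum_i(E_i/T_n)Y_i$. If $S_n\overset d=T_c$, then $E[W'^2]\ge(E[W'])^2$ reads $c(c+1)/[n(n+1)]\ge c^2/n^2$. This is $c\le n$. $\square$

As $\theta\to\infty$, ties disappear from the urn. Accordingly, for $G\in\mathcal H$, put $S_n(\infty,G)=\sum_{i=1}^nE_iX_i$ with $X_i$ i.i.d. $G$. One may ask whether all these laws can be prescribed at every finite $\theta$. This is trivial for $n=1$. The next theorem shows that it is true for $n=2$ and for no larger $n$.

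THEOREM 2.4. (i) *Fix $n$. If a law equals that of $S_n(\theta,H_\theta)$ for every $\theta>0$, with $H_\theta\in\mathcal H$, then it is the law of $S_n(\infty,G)$ for some $G\in\mathcal H$.*

(ii) *For every $\theta>0$ and $G\in\mathcal H$, there is a unique $H\in\mathcal H$ with $S_2(\theta,H)\overset d=S_2(\infty,G)$.*

(iii) *Let $n\ge3$ and $\theta\ge1/4$. For all sufficiently small $\varepsilon>0$, no $H\in\mathcal H$ satisfies $S_n(\theta,H)\overset d=S_n(\infty,\mathrm{Bernoulli}(\varepsilon))$.*

PROOF. (i) With probability $\prod_{i=1}^{n-1}\theta/(\theta+i)$, the urn makes $n$ fresh draws from $H_\theta$. Hence $S_n(\infty,H_\theta)$ converges in total variation to the given law as $\theta\to\infty$. For $t>0$,

$$[e^{-1}H_\theta((t,\infty))]^n\le\mathbb P(S_n(\infty,H_\theta)>nt),$$

and similarly for the left tail. So $H_\theta$ has a weak limit point $G$, which gives the representation. The given law has a finite logarithmic moment. By Fubini's theorem so does $E_1X_1$, and hence $G\in\mathcal H$.

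(ii) We have $S_2(\infty,G)\overset d=T_2W$ with $W=U_{1,1}X_1+(1-U_{1,1})X_2$. By Proposition 2.3, we must show that $M=M(U_{2,\theta},\mathcal L(W))$ has its law in $\mathcal M_\theta$. By clipping the $X_i$ and using (b), we may assume that $G$ has compact support.

Put $\phi=C_G$ and $f(w)=E[(w-M)^{-\theta}]$. Formula (4) gives $E[(w-W)^{-2}]=\phi^2$. Together with (3), it also gives $E[(w-M)^{-\theta-2}]=\phi^2f$. By analytic continuation, on the upper half-plane,

$$f''=\theta(\theta+1)\phi^2f. \tag{15}$$

We use a variant of Green's transform [see Hille (1976)] along the flow of $1/\phi$. Fix $w_0$ with $\operatorname{Im}w_0>0$, and let $w(s)$ be the maximal forward solution of $\dot w=1/\phi(w)$ started at $w_0$. The Cauchy–Schwarz inequality gives $\operatorname{Im}(1/\phi(w))\ge\operatorname{Im}w$, so $\operatorname{Im}w(s)\ge e^s\operatorname{Im}w_0$. Whether the lifetime of the solution is finite or infinite, it follows that $|w(s)|\to\infty$ at its end. Since $M$ is bounded, $f'\bar f\to0$ along the path.

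By (15),

$$\frac d{ds}(f'\bar f)=\frac{f''\bar f}{\phi}+\frac{|f'|^2}{\bar\phi}=\phi\cdot\Big(\theta(\theta+1)|f|^2+\frac{|f'|^2}{|\phi|^2}\Big).$$

The bracket is positive, because a nonzero solution of (15) has no double zero. As $\operatorname{Im}\phi<0$, the function $\operatorname{Im}(f'\bar f)$ decreases strictly to 0 along the path. It is therefore positive at $w_0$.

Consequently $f$ has no zeros in the upper half-plane, and $-f'/(\theta f)$ has negative imaginary part there. The latter function is analytic near infinity, real on the real axis there, and asymptotic to $1/w$. By (c), it equals $C_H$ for a compactly supported probability measure $H$. Integration and $w^\theta f(w)\to1$ give $f=f_H$. Hence $M\overset d=M_\theta(H)$.

(iii) Write $S=S_n(\infty,\mathrm{Bernoulli}(\varepsilon))\overset d=T_nW$, where $0\le W\le1$ and $E[W]=\varepsilon$. Suppose that $H$ exists along a sequence $\varepsilon\downarrow0$. By Proposition 2.3, $M=M_\theta(H)$ takes values in $[0,1]$ and has mean $\varepsilon$. For $k\ge1$ we have $E[S^k]=n\,k!\,\varepsilon+O(\varepsilon^2)$, so (14) gives

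$$[(\theta+n)_k-(\theta)_k]\,E[M^k]=n\,k!\,\varepsilon+O(\varepsilon^2).$$

Since $(\theta+n)_k/(\theta)_k=(\theta+k)_n/(\theta)_n$, Proposition 2.2 applies with

$$\ell_k=\frac{n(\theta)_n}{\theta\,p(k)},\qquad p(s)=\frac{(\theta+s)_n-(\theta)_n}{s}.$$

The polynomial $p$ has degree $n-1\ge2$. To locate its roots, put $x=\theta+s$.

If $\operatorname{Re}x\ge\theta$ and $x\ne\theta$, then $|(x)_n|>(\theta)_n$. Also $p(0)>0$. So all roots of $p$ have negative real part.

The reflection $x\mapsto1-n-x$ preserves $|(x)_n|$. Hence the only possible root in the half-plane $\operatorname{Re}x\le x^*:=1-n-\theta$ is $x^*$ itself, and it is at most simple.

There is no real root with $x^*<x<\theta$. On $[0,\theta)$ and its reflection this follows from monotonicity. On $[-j-1,-j]$, for $0\le j\le n-2$, we have

$$|(x)_n|\le\tfrac14(j+1)!\,(n-1-j)!\le\tfrac14(n-1)!\le\theta(n-1)!<(\theta)_n.$$

It follows that the roots of $p$ with largest real part are nonreal. Let $\sigma+i\tau$ be one of them, so that $\sigma<0$ and $p(\sigma)\ne0$. By partial fractions, there is a real exponential polynomial $r$ with

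$$\frac1{p(s)}=\int_0^\infty e^{-st}r(t)\,dt,\qquad\operatorname{Re}s>\sigma.$$

A finite signed measure on $[0,1]$ is determined by its moments. So the measure $\lambda$ in (9) is a positive multiple of $r(-\log y)\,dy$, and therefore $r\ge0$. This implies $|1/p(s+i\tau)|\le1/p(s)$ for real $s>\sigma$. As $s\downarrow\sigma$, the left-hand side diverges while the right-hand side stays bounded, which is a contradiction. $\square$

REMARK 2.3. For $n=3$, $p(s)=s^2+3(\theta+1)s+3(\theta+1)^2-1$. Its roots are nonreal exactly when $\theta>2/\sqrt3-1$, so (iii) holds throughout this larger range.

Equation (15) also gives an explicit answer to James's closing question, $S_2(\theta,H)\overset d=T_1$. Take $G$ to be the arcsine law on $(0,1)$, so that $\phi(w)^2=1/[w(w-1)]$ and $W$ is uniform. The identity of Dufresne (1998) used in Proposition 2.4 of James (2005) gives $M\overset d=U_{\theta+1,\theta+1}$.

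By (a), $H$ is carried by $[0,1]$. It has no atom at 0 or 1, since $E[M^{-\theta}]=E[(1-M)^{-\theta}]<\infty$ keeps $f$ bounded above these points. By (15), $f$ continues analytically across $(0,1)$ from above, and by (1) it does not vanish there. The coefficient in (15) is real on $(0,1)$, so $\operatorname{Im}(f'\bar f)$ is constant on that interval. Stieltjes inversion of $C_H=-f'/(\theta f)$ now gives

$$H(dy)\propto|f(y+i0)|^{-2}\,dy,\qquad0<y<1.$$

This is one of the associated Jacobi laws in Nakano, Trinh and Trinh (2025). For $\theta=1$ we have $f(w)/6=w(1-w)\log[w/(w-1)]+w-\frac12$, and

$$H(dy)=\frac{dy}{2\{[y(1-y)\log\frac y{1-y}+y-\frac12]^2+\pi^2y^2(1-y)^2\}}.$$

Three matters are not settled here. For general sticks, Theorems 2.1 and 2.2 locate the supremum of the admissible orders only to within one. For Beta sticks, the range $a>1$, $\theta\le1$, $\theta<b$ remains open. For $n\ge3$, we do not know whether Theorem 2.4(ii) has an analogue for sufficiently small $\theta$.
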